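\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools,dsfont,xcolor,hyperref}
\usepackage[shortlabels]{enumitem}

\hypersetup{colorlinks,linkcolor={red!50!black},citecolor={blue!50!black}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathds 1}
\renewcommand{\P}{\mathds P}
\newcommand{\E}{\mathds E}
\newcommand{\R}{\mathds R}
\newcommand{\N}{\mathds N}
\renewcommand{\O}{\mathcal O}
\newcommand{\Law}{\mathcal L}
\newcommand{\e}{\mathrm e}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\bs}{\beta_\star}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\numberwithin{equation}{section}

\title{The giant component of Pareto dominance\\ in growing dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

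\begin{document}
\maketitle

\begin{abstract}
Take $n$ independent uniform points in $[0,1]^d$ and join two of them when one dominates the other. We describe how the components of this graph merge as $d$ decreases on the scale $\log n$. A giant component is born at $n=(\pi/2)^d$, and the growth exponent of the largest component jumps there. If $n(2/\pi)^d$ has a limit in $(0,1)$, the largest component is essentially a star with $n^{0.283\ldots+o(1)}$ points. If the limit is in $(1,\infty)$, it has $n^{\gamma+o(1)}$ points, where $0.411<\gamma<0.428$, and all other components are polynomially smaller. An entropy formula gives the exponent from there down to $d=2\log n$.

We also find two later transitions. In a window of width $\sqrt{\log n}$ around $d=2\log n$, the share of non-isolated points lying in the giant component rises from $0$ to $1$ along an explicit Gaussian profile. The graph becomes connected at $d\approx0.274\log n$, where we determine the limiting probability of connectivity.
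\end{abstract}

\section{Introduction and overview}

Let $X_1,\ldots,X_n$ be independent and uniform in $[0,1]^d$. We write $x\succeq y$, and say that $x$ dominates $y$, if no coordinate of $x$ is smaller than the same coordinate of $y$. Sample points that dominate no other are called Pareto. The \emph{dominance graph} $G_{n,d}$ joins every two comparable sample points. Its components are the smallest pieces into which the sample can be divided so that dominance gives no comparison between different pieces.

For fixed $d$, the number of Pareto points is well understood \cite{BS66,BDHT05}, and $G_{n,d}$ is connected with probability tending to $1$ \cite{W85}. If $d$ is large compared with $\log n$, there are no edges. Thus, as coordinates are deleted, the graph evolves from empty to connected, and the basic questions are those answered by Erd\H os and R\'enyi \cite{ER60} for their model. When does a giant component appear, how does it grow, and when does it become the whole graph?

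Earlier work in growing dimension concerns other statistics. Bollob\'as and Brightwell \cite{BB95} studied chains and the maximum degree, and Jacobovic and Zuk \cite{JZ23} the probability that a given point is Pareto. Our starting point is the paper of Ilienko and Jin \cite{IJ26}. They proved a Poisson limit for the non-Pareto points at $d=\frac2{\log2}\log n+\O(1)$, where the first edges appear. They also showed that the expected numbers of points dominating exactly $r$ others have the same threshold $\e\log n-\frac12\log\log n$ for all $r\ge2$. Bhattacharjee, Ilienko, Jin and Molchanov \cite{BIJM26} then found Gaussian and stable limits for the number of non-Pareto points in lower dimensions. We know of no earlier results on the giant component or on connectivity when $d$ grows with $n$.

We show that the giant component is governed by the parameter
\[\lambda_n=n\Bigl(\frac2\pi\Bigr)^{d_n},\]
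so that the critical dimension is $\bs\log n$ with $\bs=1/\log(\pi/2)\approx2.214$. The constant has a simple origin. By transitivity, a shortest path in $G_{n,d}$ goes alternately up and down. In each coordinate, $k$ such steps have probability of order $(2/\pi)^k$, so the expected number of these paths changes by a factor of about $\lambda_n$ with each step. This parallels the operator norm criterion of Bollob\'as, Janson and Riordan \cite{BJR07}. Their theory, like the work on Kronecker graphs in \cite{HR12}, deals with conditionally independent edges and components of linear size. Here the points determine the edges, and at $\lambda_n=1$ the whole graph has only about $n^{0.465}$ of them.

Theorems \ref{thm:sub} and \ref{thm:super} describe the two sides of this transition. On the sparse side, the largest component is asymptotically as large as the maximum degree, a behavior reminiscent of subcritical power law graphs \cite{J08}. On the dense side, one component is polynomially larger than all others. The exponents on the two sides do not match. Increasing the sample size from $0.99(\pi/2)^d$ to $1.01(\pi/2)^d$ takes the largest component from fewer than $n^{0.284}$ points to more than $n^{0.411}$.

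At its birth the giant component contains a vanishing share of the non-isolated points. Theorem \ref{thm:window} shows that it absorbs almost all of them at $d=2\log n+\O(\sqrt{\log n})$. Theorem \ref{thm:conn} locates the connectivity threshold up to an additive constant and gives the limit law there.

\section{Main results}

Throughout, $d=d_n$ and $Q=[0,1]^d$. For $x\in Q$, let $|x|$ be the product of its coordinates and let $\bar x=(1,\ldots,1)-x$. We write $L_1\ge L_2$ for the two largest component sizes of $G_{n,d}$, $\Delta$ for its maximum degree, and $M$ for its number of non-isolated points. ``Whp'' means with probability tending to $1$. The conditions $\lambda_n\le1-n^{-o(1)}$ and $\lambda_n\ge1+n^{-o(1)}$ below hold, in particular, if $\limsup\lambda_n<1$ and $\liminf\lambda_n>1$, respectively.

We start with the subcritical phase. As in \cite{BIJM26}, define $r_\beta\in(0,1)$ and $b_n$ by
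\[r_\beta-1-\log r_\beta=1/\beta,\qquad \P\{n|X_1|>b_n\}=1/n.\]

\begin{theorem}\label{thm:sub}
Let $d_n/\log n\to\beta\in[\bs,\e)$ and $\lambda_n\le1-n^{-o(1)}$. Then $L_1/\Delta\xrightarrow p1$, and whp the largest component has a point comparable with all but $o(L_1)$ of its points. Moreover, $b_n=n^{1-\beta r_\beta+o(1)}$ and
\[\P\{L_1\le ub_n\}\to\exp\bigl(-2u^{1-1/r_\beta}\bigr),\qquad u>0.\]
\end{theorem}

At $\beta=\bs$ we have $r_\beta=0.3237\ldots$ and $1-\beta r_\beta=0.283\ldots$

To state the supercritical result, let $D(\cdot\,\|\,\cdot)$ denote relative entropy. For a random vector $Y$ in a unit cube, let $D(Y)\in[0,\infty]$ be the relative entropy of its law with respect to Lebesgue measure. Consider random sequences $V=(V_0,V_1,\ldots)$ in $[0,1]$ with $V_i+V_{i+1}\ge1$ for all $i$. For finite $I\subset\N_0$, put $V_I=(V_i)_{i\in I}$ and
\[\Phi_V(I)=\#I-\beta D(V_I).\]
Call $V$ \emph{admissible} if $\Phi_V(I)\ge0$ for all $I$, call $\inf_{I\ni0}\Phi_V(I)$ its \emph{value}, and set
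\begin{equation}\label{eq:gamma}
\gamma(\beta)=\sup_{V\text{ admissible}}\ \inf_{I\ni0}\Phi_V(I).
\end{equation}

\begin{theorem}\label{thm:super}
Let $d_n/\log n\to\beta\in[2,\bs]$ and $\lambda_n\ge1+n^{-o(1)}$. Then
\begin{enumerate}[(i)]
\item $\log L_1/\log n\xrightarrow p\gamma(\beta)$;
\item $L_2\le n^{-0.07}L_1$ whp;
\item $2-0.7174\beta\le\gamma(\beta)\le2-\beta\log2$, and $0.411<\gamma(\bs)<0.428$.
\end{enumerate}
\end{theorem}

We have no closed form for \eqref{eq:gamma} when $2<\beta\le\bs$, and we do not treat the window in which $\lambda_n-1$ is polynomially small. The next transition is fully explicit. Let $(Z_1,Z_2)$ be a Gaussian vector with standard normal components and correlation $\frac{2\pi^2}3-7\approx-0.420$.

\begin{theorem}\label{thm:window}
Let $d_n\to\infty$ and $c_n=(d_n-2\log n)/\sqrt{d_n}$.
\begin{enumerate}[(i)]
\item If $c_n\to-\infty$, then $L_1/M\xrightarrow p1$.
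\item If $c_n\to c\in\R$, then
\[\frac{L_1}{n^22^{-d_n}}\xrightarrow p2\,\P\{Z_2<c<Z_1\},\qquad \frac{L_1}M\xrightarrow p\P\{Z_1>c\mid Z_2<c\}.\]
\item If $c_n\to\infty$ and $n^22^{-d_n}\to\infty$, then $L_1/M\xrightarrow p0$.
\end{enumerate}
\end{theorem}

Suppose that $d_n/\log n\to\beta$. The proof of (i) also shows that whp $L_1=n^{\beta-\beta\log\beta+o(1)}$ for $1\le\beta<2$ and $L_1\sim n$ for $\beta<1$. Since deleting a coordinate can only add edges, Theorem \ref{thm:sub} gives $L_1=n^{o(1)}$ whp for $\beta\ge\e$. The exponent of $L_1$ is thus determined for every $\beta$, outside the narrow window just mentioned.

Our last result concerns connectivity. Let $B$ be the Beta function. Since $\log B(a,a)$ is positive and strictly convex on $(0,\frac12)$, the maximum
\[\beta_0=\max_{0<a<1/2}\frac{1-2a}{\log B(a,a)}\approx0.274\]
is attained at a single point $a\approx0.144$. For this $a$, let $\Sigma$ be the covariance matrix of $(\log Y,\log(1-Y))$ with $Y\sim\mathsf{Beta}(a,a)$, and put
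\[\tau=\log B(a,a),\qquad\Lambda=\frac{\Gamma(1-a)^2}{2\pi\beta_0\sqrt{\det\Sigma}},\qquad d_n^\circ=\beta_0\log n+\frac1\tau\log\log n.\]

\begin{theorem}\label{thm:conn}\
\begin{enumerate}[(i)]
\item If $d_n-d_n^\circ\to-\infty$, then $G_{n,d_n}$ is connected whp.
\item If $d_n-d_n^\circ\to c\in\R$ along a subsequence, then along it $G_{n,d_n}$ whp consists of one component together with isolated points, whose number converges in distribution to $\mathsf{Pois}(\Lambda\e^{\tau c})$. In particular, $\P\{G_{n,d_n}\text{ is connected}\}\to\exp(-\Lambda\e^{\tau c})$.
\item If $d_n-d_n^\circ\to\infty$, then $G_{n,d_n}$ is disconnected whp.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{thm:sub}}

The idea is that a large component which is not close to a star contains many long alternating paths, and there are too few of these in the subcritical phase.

A \emph{fence} of length $k$ is a sequence of distinct points $x_0,\ldots,x_k$ such that $x_0\succeq x_1\preceq x_2\succeq\cdots$ or $x_0\preceq x_1\succeq x_2\preceq\cdots$. Its points are alternately \emph{upper} and \emph{lower}. The \emph{label} of a point $x$ is $x$ if it is upper and $\bar x$ if it is lower. In terms of the labels $v_i$, both patterns say that $v_i+v_{i+1}\ge1$ in every coordinate.

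This leads to the self-adjoint operator $Af(x)=\int_{1-x}^1f(y)\d y$ on $L^2[0,1]$, familiar from the enumeration of alternating permutations \cite{ELR02,E03}. The functions
\[\phi_j(x)=\sqrt2\sin\frac{(2j+1)\pi x}2,\qquad j\in\N_0,\]
form an orthonormal basis, and direct integration gives
\begin{equation}\label{eq:eig}
A\phi_j=\frac2\pi\cdot\frac{(-1)^j}{2j+1}\,\phi_j.
\end{equation}
Let $F$ be the number of fences of length at least $3$ in the sample.

\begin{lemma}\label{le:F}
If $\lambda_n<1$, then $\E F\le\dfrac{2\lambda_n^4}{1-\lambda_n}\Bigl(\dfrac{\pi^5}{240}\Bigr)^d$.
\end{lemma}

\begin{proof}
The expected number of fences of length $k$ is at most $2n^{k+1}\langle1,A^k1\rangle^d$. By \eqref{eq:eig},
\[\langle1,A^k1\rangle=2\Bigl(\frac2\pi\Bigr)^{k+2}\sum_{j\ge0}\frac{(-1)^{jk}}{(2j+1)^{k+2}}.\]
The sum is at most $1$ for odd $k$, and at most $\sum_j(2j+1)^{-6}=\pi^6/960$ for even $k\ge4$. Hence $\langle1,A^k1\rangle\le\frac{\pi^5}{240}(2/\pi)^{k+1}$ for $k\ge3$. Summing over $k$ gives the claim.
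\end{proof}

\begin{lemma}\label{le:star}
A component with $L$ points and maximum degree $\Delta'$ satisfies $L\le\Delta'+3+\sqrt F$.
\end{lemma}

\begin{proof}
If $x\preceq y$ are sample points, some Pareto point lies weakly below both. The component therefore has a spanning tree in which every edge joins a Pareto point to a non-Pareto point. Every path in this tree is a fence. With degrees taken in the tree, the number of ordered pairs at tree distance at most $2$ is
\[L+\sum_x\deg x+\sum_x\deg x\,(\deg x-1)\le3L+\Delta'L.\]
Each remaining pair gives a fence of length at least $3$, so $L(L-\Delta'-3)\le F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Write $r=r_\beta$ and $t_n=\log(n/b_n)$. As $-\log|X_1|\sim\mathsf{Gamma}(d,1)$, Cram\'er's theorem gives $t_n/d\to r$, that is, $b_n=n^{1-\beta r+o(1)}$. The condition $\beta<\e$ means that $r<1/\e$, and then $1-\beta r>0$. The Gamma density is log-concave, and its logarithmic derivative at $t_n+\O(1)$ tends to $1/r-1$. Hence
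\[n\P\{n|X_1|>ub_n\}\to u^{1-1/r},\qquad u>0.\]
The same holds for $\bar X_1$, and $n\min(|x|,|\bar x|)\le n2^{-d}\le1$ for all $x$. It follows that $\max_in(|X_i|+|\bar X_i|)/b_n$ has the limit law stated in the theorem. Given $X_i$, its degree is binomial with parameters $n-1$ and $|X_i|+|\bar X_i|$. By Chernoff's bound, $\Delta/b_n$ has the same limit law.

Lemma \ref{le:F} yields
\[\limsup_{n\to\infty}\frac1d\log\frac{\E F}{b_n^2}\le2\Bigl(r+\frac1\beta\Bigr)-4\log\frac\pi2+\log\frac{\pi^5}{240}.\]
Here $r+1/\beta=2r-1-\log r$ decreases in $r\in(0,\frac12)$, and $r$ increases with $\beta$. The right-hand side is thus largest at $\beta=\bs$, where it is less than $0.648-0.903+0.244<0$. So $\sqrt F/b_n\xrightarrow p0$. Since $L_1>\Delta$, all assertions now follow from Lemma \ref{le:star}.
\end{proof}

\section{Proof of Theorem \ref{thm:super}}

The proof has the following plan. The label of a typical point of a long fence has coordinates with density $\phi_0^2$. We show by a truncated second moment argument that two points with slightly larger labels are joined by a fence whp. This produces a core. Fences of bounded length attach $n^{\gamma(\beta)-o(1)}$ points to it. Conversely, a first moment argument bounds the size of any component containing a long fence. Finally, we show that all components other than that of the core are small.

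We use standard properties of relative entropy; see \cite{DZ98}. It is jointly convex and weakly lower semicontinuous, obeys the chain rule, and satisfies
\begin{equation}\label{eq:DV}
\int f\d\nu\le D(\nu\|\mu)+\log\int\e^f\d\mu.
\end{equation}
The conditional version $D(Y'\mid Y)=D(Y,Y')-D(Y)$ is the mean logarithm of the conditional density. It is convex in the joint law and increases under further conditioning. We also use the Mecke formula \cite{LP18} and Harris' inequality \cite{H60}, which states that increasing functions are positively correlated under a product measure. Poisson processes are homogeneous on $Q$. If $(n-s)/\sqrt n\to\infty$, the sample can be coupled so that whp it contains independent Poisson processes of total intensity $s$.

Put $\phi=\phi_0$, so that $\phi^2=1-\cos\pi x$ and $\phi_1/\phi=1+2\cos\pi x$. For $|\eps|\le0.01$, let $\mu_\eps$ be the law on $[0,1]$ with density $\phi^2-\eps\phi\phi_1$. Let $\sigma$ be the law with density $2x$. We need the constants
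\begin{gather*}
h=\int_0^1\phi^2\log\phi^2\d x=1-\log2=0.30685\ldots,\\
\ell=-\int_0^1\phi^2\log x\d x=1-\frac1\pi\int_0^\pi\frac{\sin t}t\d t=0.41051\ldots
\end{gather*}
Note that $\log\frac\pi2-h=\log\frac\pi\e>0.1447$. By \eqref{eq:eig},
\[P(x,y)=\frac\pi2\,\frac{\phi(y)}{\phi(x)}\,\one\{x+y\ge1\}\]
is a Markov transition density, reversible with respect to $\mu_0$. Write its $m$-step density as $\kappa_m(x,y)\phi(y)^2$. When the arguments of $\phi$ or $\kappa_m$ lie in $Q$, we mean the product over the $d$ coordinates. The $d$th power of a law $\mu$ is denoted by $\mu^d$.

\begin{lemma}\label{le:chain}\
\begin{enumerate}[(i)]
\item $\kappa_m=1+\O(3^{-m})$ uniformly on $(0,1]^2$ for $m\ge4$, and $\iint\kappa_m^2\d\mu_0\d\mu_0<\e^{0.015}$ for $m\ge2$.
\item $\int\log\phi\d\mu_\eps=h/2+\eps/4$.
\item Let $S=(S_i)$ be the chain with transition density $P$ and initial law $\mu_\eps$, where $0\le\eps\le0.01$. Then $S_i\sim\mu_{\eps(-1/3)^i}$, and for $\beta\in[2,\bs]$ and $I\ne\emptyset$,
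\[\Phi_S(I)\ge(1-\beta/\bs)\,\#I+1/5.\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:eig},
\[\kappa_m(x,y)=\sum_{j\ge0}\frac{(-1)^{jm}}{(2j+1)^m}\,\frac{\phi_j(x)\phi_j(y)}{\phi(x)\phi(y)}.\]
Now (i) follows from $|\phi_j|\le(2j+1)\phi$ and $\sum_j(2j+1)^{-4}=\pi^4/96<\e^{0.015}$. For (ii), use $\phi\phi_1=\cos\pi x-\cos2\pi x$ and $\log\phi=-\frac12\log2-\sum_{j\ge1}\frac1j\cos j\pi x$.

The law of $S_i$ is again given by \eqref{eq:eig}. Its density is at most $(1+\eps)\phi^2$, so $D(S_i)\le h+3\eps/2$ by (ii). Also by (ii),
\[D(S_i\mid S_{i-1})=\log\frac\pi2+\E\log\phi(S_i)-\E\log\phi(S_{i-1})\le\log\frac\pi2+3^{-i}\eps.\]
The chain rule and the Markov property give $D(S_I)\le h+2\eps+(\#I-1)\log\frac\pi2$. This implies (iii).
\end{proof}

For a finite set $C\subset Q$, define the increasing sets
\[U^+(C)=\{v\colon v\succeq x\text{ for some }x\in C\},\qquad U^-(C)=\{v\colon\bar v\preceq x\text{ for some }x\in C\}.\]
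They consist of the labels of the upper and the lower neighbors of $C$, respectively. The next lemma constructs the core.

\begin{lemma}\label{le:core}
For every $\eps\in(0,0.01]$ there is $\theta>0$ with the following property. If $d\to\infty$ and $s_0(2/\pi)^d\ge1+\e^{-o(d)}$, then whp a Poisson process of intensity $s_0$ has a connected subset $C$ which contains a fence of $d$ points and satisfies
\[\mu_\eps^d\bigl(U^\pm(C)\bigr)\ge1-\e^{-\theta d}.\]
\end{lemma}

\begin{proof}
Below, ``exponentially small'' refers to a rate depending only on $\eps$. Split the process into independent parts $\eta$ and $\eta'$, where $\eta$ has intensity $s=\frac12(s_0+(\pi/2)^d)$. Put $\lambda=s(2/\pi)^d$, and let $k$ be either of the two smallest integers exceeding $d+d/\log\lambda$. Then $k=\e^{o(d)}$ and $\lambda^{k-d}\ge\e^d$.

Let $W_0,W_k$ be independent with law $\mu_\eps^d$, and independent of $\eta$. We claim that, except with exponentially small probability, they are the end labels of a fence of length $k$ that starts at an upper point and has all its inner points in $\eta$.

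\emph{Truncation.} Call a fence with labels $w_0,\ldots,w_k$ \emph{good} if
\begin{enumerate}[(a)]
\item $\phi(w_0),\phi(w_k)\ge\e^{d(h/2+\eps/5)}$, and $\phi(w_i)\le\e^{d(h/2+\eps/8)}$ for $0<i<k$;
\item $\kappa_{j-i}(w_i,w_j)\le\e^{0.05d}$ whenever $j-i\ge2$;
\item non-consecutive points of the fence are incomparable.
\end{enumerate}
Join $W_0$ to $W_k$ by an independent bridge of $P$ in each coordinate, obtaining the labels $W=(W_0,\ldots,W_k)$ of a random fence. In one coordinate, the density of $W$ with respect to the stationary chain is $g(w_0)g(w_k)/\kappa_k(w_0,w_k)$, where $g=1-\eps\phi_1/\phi\le1.01$. By Lemma \ref{le:chain}, a coordinate of $W_i$ has law $\mu_{\eps'}$ up to a factor $1+\O(3^{-k/2})$, where $\eps'=\eps(-1/3)^{\min(i,k-i)}$. For such a coordinate, the mean of $\log\phi$ is $h/2+\eps/4$ at the ends and at most $h/2+\eps/36+o(1)$ elsewhere. By Chernoff's bound, each inequality in (a) fails with exponentially small probability.

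The law of $W$ is at most $2\e^{0.02d}$ times the stationary one. By Markov's inequality and Lemma \ref{le:chain}(i), a given pair violates (b) with probability at most $2\e^{(0.02+0.015-0.05)d}$. If $Y,Y'$ are independent with law $\mu_0$, then $\P\{Y\le Y'\}=\frac12$ and $\P\{Y+Y'\ge1\}=\frac12+\frac4{\pi^2}<\e^{-0.099}$. So a given pair satisfies (b) and violates (c) with probability at most $4\e^{(0.02+0.05-0.099)d}$. As $k=\e^{o(d)}$, the fence $W$ is good except with exponentially small probability.

\emph{Second moment.} Let $f$ be the conditional density of $(W_1,\ldots,W_{k-1})$ given $W_0,W_k$. Let $Z$ be the sum of $s^{-(k-1)}f(w_1,\ldots,w_{k-1})$ over all good fences with these end labels and with inner points in $\eta$. By the Mecke formula, $\E Z=\P\{W\text{ is good}\}$.

Consider two good fences contributing to $Z^2$. By (c), their common points split into runs of consecutive points, and these runs are the same in both fences. If the fences differ, there are two end runs and some number $r\ge0$ of inner runs. Given $r$ and the lengths of the end runs, there are at most $(2k^3)^r$ overlap patterns: each inner run is specified by an interval in the first fence, and by a position and a direction in the second.

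Fix a pattern and integrate out the points belonging only to the second fence. The result is at most the marginal of $f$ at the common inner points, divided by $s$ for each such point. By the definition of $P$, this quantity is at most
\begin{equation}\label{eq:pattern}
\frac1{\kappa_k(w_0,w_k)}\prod_{\text{gaps }(i,j)}\kappa_{j-i}(w_i,w_j)
\prod_{\text{inner runs }[i,j]}\frac{\phi(w_i)\phi(w_j)}{s\lambda^{j-i}}\cdot
\frac{\phi(w_p)}{\lambda^p\phi(w_0)}\cdot\frac{\phi(w_{k-q})}{\lambda^q\phi(w_k)}.
\end{equation}
Here indices and labels refer to the second fence, the end runs are $[0,p]$ and $[k-q,k]$, and each of the $r+1$ gaps leads from the last index of a run to the first index of the next. We may apply (a) and (b) to these labels, since otherwise the integral vanishes. The remaining integral over the first fence has total mass at most $1$. It thus suffices to sum bounds on \eqref{eq:pattern} over all patterns.

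The first factor is $1+\O(d3^{-d})$. An inner run together with one gap contributes at most $\e^{(-0.1447+\eps/4+0.05)d}\le\e^{-0.09d}$. An end run contributes $1$ if its length is $0$, and at most $\lambda^{-p}\e^{-3\eps d/40}$ if its length is $p\ge1$. The patterns therefore contribute at most
\begin{align*}
&2k^2\e^{0.05d}\sum_{r\ge1}\bigl(2k^3\e^{-0.09d}\bigr)^r&&\text{for }r\ge1,\\
&2k^2\e^{0.05d}\lambda^{-(k-d)}&&\text{for $r=0$ and a gap shorter than $d$},\\
&\bigl(1+\O(d3^{-d})\bigr)\bigl(1+k\e^{-3\eps d/40}\bigr)^2&&\text{for $r=0$ and a gap of length at least $d$}.
\end{align*}
Identical fences contribute at most the supremum over good fences of
\[\frac f{s^{k-1}}=\frac{(\pi/2)^d}{\lambda^{k-1}\kappa_k(w_0,w_k)\phi(w_0)\phi(w_k)}\le2\Bigl(\frac\pi{2\e}\Bigr)^d.\]
Hence $\P\{Z=0\}\le\E(Z-1)^2$ is exponentially small, as claimed.

\emph{Conclusion.} Let $C$ be the component of the point $W_0$ in $\eta\cup\{W_0\}$. If $Z>0$, then $C$ contains a fence of $d$ points, and $W_k$ lies in $U^+(C)$ for even $k$ and in $U^-(C)$ for odd $k$.  Markov's inequality shows that $C$ has the required properties whp.

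It remains to replace $W_0$ by a point of $\eta'$. Since $D(S_0)<0.33$ for $S_0\sim\mu_\eps$, the density $\rho$ of $\mu_\eps^d$ is at most $\e^{0.4d}$ on a set $T$ with $\mu_\eps^d(T)\to1$. Retain each $x\in\eta'\cap T$ with probability $\e^{-0.4d}\rho(x)$. The intensity of $\eta'$ is at least $(\pi/2)^d\e^{-o(d)}$, so whp some point is retained. A uniformly chosen retained point has law $\mu_\eps^d(\,\cdot\mid T)$, and can be coupled to equal $W_0$ whp.
\end{proof}

In the rest of this section, the assumptions of Theorem \ref{thm:super} are in force. We next study \eqref{eq:gamma}.

\begin{lemma}\label{le:var}
Assertion (iii) of Theorem \ref{thm:super} holds. Moreover, for every $g<\gamma(\beta)$ there is an admissible $V$ with value at least $g$ such that
\begin{equation}\label{eq:relax}
D\bigl(\Law(V_{2m})\,\|\,\mu_0\bigr)\to0,\qquad m\to\infty.
\end{equation}
\end{lemma}

\begin{proof}
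The pair $(V_0,V_1)$ lies in a triangle of area $\frac12$, so $\Phi_V(\{0,1\})\le2-\beta\log2$. Note that under the uniform law on this triangle both marginals equal $\sigma$.

For the lower bound, let $V_1,V_2,\ldots$ be the stationary chain, and given this chain let $V_0$ be uniform on $[1-V_1,1]$. Sets $I\not\ni0$ are covered by Lemma \ref{le:chain}. If $0\in I$ and $\#I\ge2$, then $D(V_I)\le\ell+h+(\#I-2)\log\frac\pi2$, and so $\Phi_V(I)\ge2-\beta(h+\ell)$. To handle $I=\{0\}$, observe that $\mu_0$ is stochastically larger than $\sigma$, because $\sin\pi x\ge\pi x(1-x)$. Hence the law of $V_0$ is stochastically smaller than $\sigma$, and $D(V_1\mid V_0)\ge-\E\log V_0\ge\frac12$. Thus $D(V_0)\le h+\ell-\frac12$, which gives the same bound since $\beta\ge2$. As $h+\ell<0.7174$, both lower bounds in (iii) follow.

Now let $V$ be any admissible sequence. Then $D(V_i)\le\frac12$, and \eqref{eq:DV} with $f=-\frac12\log x$ gives
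\begin{equation}\label{eq:logV}
-\E\log V_i\le1+2\log2<2.4.
\end{equation}

Suppose that $\beta=\bs$. Let $R_m$ be the relative entropy of $(V_0,\ldots,V_m)$ with respect to the chain $P$ started from the density proportional to $\phi$. On its support, the latter has joint density $2^{-1/2}(\pi/2)^{m+1}\phi(v_m)$. Consequently,
\begin{equation}\label{eq:Rm}
\Phi_V(\{0,\ldots,m\})=\bs\Bigl(\frac12\log2-\E\log\phi(V_m)-R_m\Bigr).
\end{equation}
By \eqref{eq:logV} and $\phi(x)\ge x$, the nondecreasing sequence $R_m$ is bounded. The chain rule, convexity and Lemma \ref{le:chain}(i) give
\[R_{2m}-R_m\ge D\bigl(\Law(V_{2m})\,\|\,\Law(V_m)P^m\bigr)\ge D\bigl(\Law(V_{2m})\,\|\,\mu_0\bigr)-\O(3^{-m}).\]
So \eqref{eq:relax} holds for every admissible $V$. Applying \eqref{eq:DV} with $f=-u\log\phi$ and then letting $u\downarrow0$, we obtain $\liminf_m\E\log\phi(V_{2m})\ge h/2$. Now \eqref{eq:Rm} yields $\gamma(\bs)\le\bs(\log2-\frac12)<0.428$.

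Suppose that $\beta<\bs$. We may assume that $g\ge0$. Take an admissible sequence of value greater than $g$, and mix its law with a small multiple of the law of the stationary chain $S$. By convexity and Lemma \ref{le:chain}, the resulting sequence $V$ satisfies
\[\Phi_V(I)\ge g\one\{0\in I\}+\delta\,\#I\]
for some $\delta\in(0,1-\beta/\bs)$. Take $S$ independent of $V$. For $j\ge1$, let $V^{(j)}$ agree with $V$ before time $j$ and with $S$ after time $j$, and let its $j$th term be conditionally uniform on $[1-\min(V_{j-1},S_{j+1}),1]$. By \eqref{eq:logV}, this term adds at most $2.4+\ell<3$ to any $D(V_I^{(j)})$. Therefore
\[\Phi_{V^{(j)}}(I)\ge g\one\{0\in I\}+\delta\,\#I-3\beta\one\{j\in I\}.\]
Average the laws of $V^{(1)},\ldots,V^{(J)}$, where $J\ge3\beta/\delta$. The result is admissible with value at least $g$, and all its terms after time $J$ have law $\mu_0$.
\end{proof}

\begin{lemma}\label{le:lower}
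For every $g<\gamma(\beta)$, we have $L_1\ge n^g$ whp.
\end{lemma}

\begin{proof}
Choose $t\in(0,1)$ and a sequence $V$ as in Lemma \ref{le:var} with value at least $g/(1-t)$. Put $\eps=t/100$ and take $\theta$ from Lemma \ref{le:core}. Fix an even $m$ with $D(\Law(V_m)\|\mu_0)<\theta/2$. Let $S$ be the chain started from $\mu_{0.01}$, and let $Y=(Y_0,\ldots,Y_m)$ have law
\[(1-t)\Law(V_0,\ldots,V_m)+t\Law(S_m,\ldots,S_0).\]
By convexity, $\nu=\Law(Y_m)$ satisfies $D(\nu\|\mu_\eps)<\theta/2$, and
\begin{equation}\label{eq:Y}
\Phi_Y(I)\ge g\one\{0\in I\}+t/5,\qquad\emptyset\ne I\subset\{0,\ldots,m\}.
\end{equation}

Since $\lambda_n\ge1+n^{-o(1)}$, the sample whp contains a Poisson process to which Lemma \ref{le:core} applies, together with further independent Poisson processes $\eta_0,\ldots,\eta_m$ of intensity $s=n^{1-o(1)}$. Let $C$ be the set provided by that lemma. By the law of large numbers, $\nu^d(T)\le\e^{\theta d/2}\mu_\eps^d(T)+o(1)$ uniformly in $T\subset Q$. Hence $\nu^d(U^+(C))\xrightarrow p1$.

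Let $f$ be the density on $Q^{m+1}$ under which the $d$ coordinates are independent copies of $Y$, and let $f_I$ be its marginals. The set $\mathcal T$ on which $f_I(w_I)\le n^{\beta D(Y_I)+t/10}$ for all $I$ has probability tending to $1$ under $f$. Let $Z$ be the sum of $s^{-m-1}f(w)$ over all fences $(x_0,\ldots,x_m)\in\eta_0\times\cdots\times\eta_m$ with $x_0$ upper whose labels satisfy $w\in\mathcal T$ and $w_m\in U^+(C)$. Then $\E Z\to1$.

In $\E Z^2$, disjoint pairs of fences contribute at most $1$. Pairs that agree exactly on a nonempty index set $I$ contribute at most
\[s^{-\#I}\sup_{w\in\mathcal T}f_I(w_I)\le n^{-\Phi_Y(I)+t/10+o(1)}.\]
By \eqref{eq:Y}, $Z\xrightarrow p1$. Let $Z(x)$ be the part of $Z$ with $x_0=x$. The same estimate, restricted to $I\ni0$, gives $\E\sum_{x\in\eta_0}Z(x)^2=o(n^{-g})$. By the Cauchy--Schwarz inequality, whp at least $n^g$ points $x$ have $Z(x)>0$. All of them are connected to $C$.
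\end{proof}

\begin{lemma}\label{le:upper}
For every $g>\gamma(\beta)$, whp at most $n^g$ sample points lie in components that contain a fence of $d$ points.
\end{lemma}

\begin{proof}
Fix $g'\in(\gamma(\beta),g)$. For large $m$, there is no random vector $(V_0,\ldots,V_m)$ in $[0,1]^{m+1}$ satisfying
\begin{equation}\label{eq:novector}
V_i+V_{i+1}\ge1-\frac2m\ \text{ for }i<m,\qquad\min_I\Phi_V(I)\ge-\frac1m,\qquad\min_{I\ni0}\Phi_V(I)\ge g'.
\end{equation}
Otherwise, by lower semicontinuity, a subsequential weak limit would be admissible with value at least $g'$. Fix such an $m$.

Divide $[0,1]$ into $m$ equal cells. For a tuple of labels, each of the $d$ coordinates gives a tuple of cells. Call the empirical distribution of these $d$ tuples the \emph{type}. To the type of a fence of length $m$, associate the vector $V$ obtained by drawing cells according to the type and then independent uniform points in these cells. It satisfies the first condition in \eqref{eq:novector}.

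There are $d^{\O(1)}$ types. By the usual bound on the probability of an empirical distribution \cite[Section 2.1]{DZ98}, the expected number of $I$-indexed tuples of distinct sample points whose labels have the corresponding marginal type is at most
\[2n^{\#I}\e^{-dD(V_I)}=n^{\Phi_V(I)+o(1)}.\]
Markov's inequality shows that whp all types occurring in the sample satisfy the second condition in \eqref{eq:novector}. Each such type violates the third condition. Applying Markov's inequality to the violating set $I\ni0$, we see that whp at most $n^g$ sample points start a fence of length $m$.

It remains to check that if a component contains a fence of $d\ge2m+3$ points, then each of its points $x$ starts a fence of length $m$. This is clear if $x$ is on the long fence. Otherwise, a shortest path from $x$ to the long fence is itself a fence. Let its last edge be $y\preceq x_i$, say, and assume that the long fence continues with $x_{i+1},\ldots,x_{i+m+1}$. If $x_i\succeq x_{i+1}$, append these points. If $x_i\preceq x_{i+1}$, append them and delete $x_i$. In both cases we obtain a fence of length at least $m$.
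\end{proof}

For uniqueness we adapt an idea of Aizenman, Kesten and Newman \cite{AKN87}; see also \cite{GGR88}. The number of points in a component must match the size of the region examined in finding it, and this prevents the regions of two components from overlapping much. Let $N(C)$ be the set of points of $Q$ comparable with some point of $C$.

\begin{lemma}\label{le:explore}
Let $f=f_n\colon Q\to[-1,1]$ be deterministic and measurable. Whp, every set $C$ that is a union of one or two components satisfies
\[\sum_{x\in C}f(x)\le n\int_{N(C)}\bigl(\e^{f(x)}-1\bigr)\d x+5\log n.\]
\end{lemma}

\begin{proof}
Add one or two fixed roots to a Poisson process of intensity $n$, and let $C$ be the union of their components. Find $C$ in rounds, each time revealing the process in the unexplored region comparable with the points already found. Let $T$ be the region revealed so far. The exponential of the sum of $f$ over the Poisson points in $T$, divided by $\exp\bigl(n\int_T(\e^f-1)\d x\bigr)$, is a martingale with mean $1$. At the end, $T=N(C)$. The roots contribute at most $2$ to the sum in the lemma, so the inequality fails with probability at most $n^{-4}$ for large $n$.

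By the Mecke formula, the lemma fails for the Poisson process with probability $\O(n^{-2})$. Conditioning on having exactly $n$ points multiplies this bound by $\O(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:super}]
Part (iii) was proved in Lemma \ref{le:var}. Since $D(\mu_0\|\sigma)=h+\ell-\log2=0.0242\ldots$, we can fix $\eps>0$ with $D(\mu_\eps\|\sigma)<0.025$. Let $C_1$ be the component containing the set from Lemma \ref{le:core}. The law of large numbers for the likelihood ratio gives, whp,
\begin{equation}\label{eq:shadow}
\sigma^d\bigl(U^\pm(C_1)\bigr)\ge\e^{-0.025d}.
\end{equation}

Put $w(x)=n|x|$ and $R=(n^33^{-d})^{1/2}\log n$, so that $n\int w^2\d x=R^2/\log^2n$. Then whp no sample point has $w>R$, and $n\int(w-R)_+\d x\le R$. Apply Lemma \ref{le:explore} to $f=\pm\min(w/R,1)$, using $\e^f-1\le f+f^2$. Whp, uniformly over unions $C$ of at most two components,
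\[\sum_{x\in C}w(x)=n\int_{N(C)}w\d x+\O(R\log n).\]
Every point of $N(C)\setminus U^+(C)$ lies below a sample point. This part of the region contributes at most $n\sum_i\int_{x\preceq X_i}w\d x$, which has mean $n^36^{-d}\to0$. Hence
\begin{equation}\label{eq:mass}
\sum_{x\in C}n|x|=n^22^{-d}\sigma^d\bigl(U^+(C)\bigr)+\O(R\log n).
\end{equation}

Let $C_2$ be any other component. Add \eqref{eq:mass} for $C_1$ and $C_2$, and subtract it for $C_1\cup C_2$. Together with Harris' inequality, this yields
\[n^22^{-d}\sigma^d\bigl(U^+(C_1)\bigr)\sigma^d\bigl(U^+(C_2)\bigr)\le n^22^{-d}\sigma^d\bigl(U^+(C_1)\cap U^+(C_2)\bigr)=\O(R\log n).\]
By \eqref{eq:shadow} and \eqref{eq:mass}, $\sum_{x\in C_2}n|x|=\O(\e^{0.025d}R\log n)$. By symmetry, the same bound holds for $\sum_{x\in C_2}n|\bar x|$. Lemma \ref{le:explore} with $f=1$ now gives
\[\#C_2\le2\sum_{x\in C_2}n(|x|+|\bar x|)+5\log n\le n^{3/2-0.5243\beta+o(1)}.\]
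By (iii), $\gamma(\beta)$ exceeds this exponent by at least $\frac12-0.1931\bs>0.072$. In view of Lemma \ref{le:lower}, whp $C_1$ is the largest component and (ii) holds. As $C_1$ contains a fence of $d$ points, (i) follows from Lemmas \ref{le:lower} and \ref{le:upper}.
\end{proof}

\section{Proof of Theorems \ref{thm:window} and \ref{thm:conn}}

The label of an endpoint of a typical edge has law $\sigma^d$. We show that if such an endpoint has many neighbors, it can reach the core by a fence along which the law of the labels moves gradually from $\sigma^d$ to $\mu_\eps^d$. The first lemma performs one step.

\begin{lemma}\label{le:step}
Let $C$ be a random finite connected set, $\eta$ a Poisson process of intensity $s$, and $(W,W')$ a random pair in $Q^2$ with $W'\succeq\bar W$ and conditional density $p(w'\mid w)$. Assume that these three objects are independent. Let $C'$ consist of $C$ and the points of $\eta\cap N(C)$. Then, for every Borel set $H\subset Q$ and either choice of sign,
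\[\P\{W\in H\setminus U^\pm(C')\}\le\P\{W'\notin U^\mp(C)\}+\P\{W\in H,\ p(W'\mid W)>s/d\}+\e^{-d}.\]
\end{lemma}

\begin{proof}
Condition on $C$ and $W$. Let
\[T=\bigl\{v\in U^\mp(C)\colon v\succeq\bar W,\ p(v\mid W)\le s/d\bigr\},\]
and let $u$ be the conditional probability that $W'\in T$. Then $\vol T\ge ud/s$. Regard the points of $\eta$ as lower if the sign on the left is $+$, and as upper otherwise. If one of them has its label in $T$, then $W\in U^\pm(C')$. There is no such point with probability at most $\e^{-ud}\le1-u+\e^{-d}$. Averaging over $\{W\in H\}$ completes the proof.
\end{proof}

Call a label $v$ \emph{heavy} if $\log(n|v|)\ge d^{1/3}$ and \emph{light} if $\log(n|v|)\le-d^{1/3}$.

\begin{lemma}\label{le:heavy}
Let $d\to\infty$, and let $(d-2\log n)/\sqrt d$ be bounded above. Among the first $\lceil n/d\rceil$ sample points there is a connected set $C$, chosen independently of the other sample points, such that
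\[\E\,\sigma^d\{v\colon v\text{ is heavy},\ v\notin U^\pm(C)\}\to0.\]
\end{lemma}

\begin{proof}
We use $\O(\log d)$ independent Poisson processes of intensity $s=n/d^2$. Whp they fit among the available points, and $\log(s/d)\ge d/2-\O(\sqrt d)$. Begin with the set given by Lemma \ref{le:core} for a small fixed $\eps$, and enlarge it repeatedly by Lemma \ref{le:step}, each time with a fresh process. In every step, the coordinates of $(W,W')$ are independent copies of a pair $(Y,Y')$, and $H=Q$ except in the last step. Define the \emph{defect} of a law $\nu$ as $\max_\pm\E[1-\nu^d(U^\pm(C))]$, where $C$ is the current set. Making $\nu$ stochastically larger cannot increase its defect.

Initially $\mu_\eps$ has defect $o(1)$. First take $(Y,Y')=(S_1,S_0)$, where $S$ is the chain started from $\mu_\eps$. As $\eps\to0$, we have $D(S_0\mid S_1)\to\log\frac\pi2<\frac12$. For small $\eps$, the law of large numbers therefore shows that $\mu_{-\eps/3}$ has defect $o(1)$ after this step. So does the stochastically larger law $\mu_0$.

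Put $\nu_t=(1-t)\sigma+t\mu_0$. For $0\le t\le t'\le1$, generate $(Y,Y')$ as follows:
\begin{itemize}
\item with probability $1-t'$, take $Y\sim\sigma$ and $Y'$ uniform on $[1-Y,1]$;
\item with probability $t'-t$, take $Y\sim\sigma$ and $Y'$ uniform on $[1-Y/2,1]$;
\item with probability $t$, take two consecutive terms of the stationary chain.
\end{itemize}
In the second case, $\P\{Y'>1-u\}=4u-4u^2\ge2u$ for $u\le\frac12$, whereas $\mu_0$ has density at most $2$. Thus $Y\sim\nu_t$, and the law of $Y'$ is stochastically larger than $\nu_{t'}$. If $t'\le1.01t$, convexity gives
\[D(Y'\mid Y)\le\frac12+(t'-t)\log2-t\Bigl(\frac12-\log\frac\pi2\Bigr)\le\frac12-0.04t.\]
The conditional density of $Y'$ is at most $2/Y$, so its logarithm has a uniformly bounded second moment. For $t\ge t_0=d^{-2/5}$, Chebyshev's inequality yields
\[\P\{p(W'\mid W)>s/d\}=\O\bigl(1/(t^2d)\bigr).\]
Pass from $\nu_1$ to $\nu_{t_0}$ through the values $\min(1,1.01^jt_0)$ in decreasing order. This takes $\O(\log d)$ steps and adds $\O(d^{-1/5})$ to the defect.

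In the last step, take $t=0$ and $t'=t_0$, and let $H$ be the set of heavy labels. Now $\E\bigl[|W|\,p(W'\mid W)\bigr]=(1+t_0^2)^d\le\exp(d^{1/5})$. By Markov's inequality,
\[\P\{W\in H,\ p(W'\mid W)>s/d\}\le d^3\exp\bigl(d^{1/5}-d^{1/3}\bigr)\to0.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
We begin with (ii) and (iii), taking $c=\infty$ in the latter. Put $E_n=n^22^{-d}$. Given that $X_1\succeq X_2$, the coordinates of the two labels are independent copies of a uniform point $(Y,Y')$ of the triangle $\{y+y'\ge1\}$. Direct integration gives
\[\E\log Y=-\frac12,\qquad\Var\log Y=\frac14,\qquad\E(\log Y\log Y')=\frac{\pi^2}6-\frac32.\]
By the central limit theorem, in case (ii) the values of $2\log(n|v|)/\sqrt d$ at the two labels converge jointly to $(Z_1-c,Z_2-c)$. In case (iii) both tend to $-\infty$ in probability. In particular, the expected number of edges with an endpoint that is neither heavy nor light is $o(E_n)$. The number of edges whose labels lie in any given subset of $Q^2$ has variance $\O(E_n+n^33^{-d})=o(E_n^2)$, so we may count edges by their expectations.

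The expected number of sample points having a heavy label is at most $2E_n\exp(-d^{1/3})$. The expected number of edges with a light endpoint that has another neighbor is at most $2E_n\exp(-d^{1/3})+2n^36^{-d}$, where the last term accounts for chains of three points. Both bounds are $o(E_n)$. Thus, up to an error that is negligible compared with $E_n$, the non-isolated points are the light endpoints of edges, and these have degree $1$. It follows that
\[M/E_n\xrightarrow p2\,\P\{Z_2<c\}.\]
Up to the same error, edges with two light endpoints are components of size $2$. So $L_1$ is at most the number of edges with one light and one heavy endpoint, plus a negligible error. This proves (iii) and the upper bound in (ii).

For the lower bound, take $C$ from Lemma \ref{le:heavy}. The expected number of edges meeting the first $\lceil n/d\rceil$ points is $o(E_n)$. The other points are independent of $C$, so the expected number of edges among them with a heavy endpoint outside $N(C)$ is $o(E_n)$ as well. This proves (ii).

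We turn to (i). Now a label with law $\sigma^d$ is heavy whp, so $\E\sigma^d(U^\pm(C))\to1$. Let $J$ be the number of non-Pareto points. Let $J'$ be the corresponding number for the subsample of the last $n'=n-\lceil n/d\rceil$ points. A point needs only one witness to be non-Pareto, so exchangeability gives $\E J'\ge\frac{n'(n'-1)}{n(n-1)}\E J$. Hence $\E(J-J')=o(\E J)$.

A subsample point at $y$ is counted by $J'$ with probability $p(y)=1-(1-|y|)^{n'-1}$. In that case, the first subsample point below it is uniform in the box $[0,y]$. Given $C$, let $q(y)$ be the probability that a uniform point of this box lies below no point of $C$. Then $q$ is increasing, $p(y)/|y|$ is decreasing, and $\int q\d\sigma^d=1-\sigma^d(U^-(C))$. Harris' inequality for $\sigma^d$ gives
\[n'\int_Qp(y)q(y)\d y\le\bigl(1-\sigma^d(U^-(C))\bigr)\E J'.\]
Thus the expected number of non-Pareto points not connected to $C$ is $o(\E J)$. By symmetry, the same holds for points dominated by another point. Therefore $\E(M-L_1)_+=o(\E J)$.

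Since $M\ge J$, it remains to prove that $J/\E J\xrightarrow p1$. Passing to a subsequence, assume that $d/\log n\to\beta\in[0,2]$. If $\beta<1$, then $n|X_1|\xrightarrow p\infty$, so $\E J\sim n$ and we are done. If $\beta\in[1,2]$, then
\[\frac n2\,\P\{n|X_1|\ge1\}\le\E J\le n\,\E(n|X_1|)^{\beta-1}=n^\beta\beta^{-d},\]
and Cram\'er's theorem gives $\E J=n^{\beta-\beta\log\beta+o(1)}$. Deleting $X_i$ reduces $J$ by $\one\{X_i\text{ is non-Pareto}\}+T_i$, where $T_i$ counts the points that dominate only $X_i$. We have $\sum_iT_i\le J$ and $\E\sum_iT_i(T_i-1)\le n^33^{-d}$. The Efron--Stein inequality yields
\[\Var J\le4\,\E J+2n^33^{-d}.\]
This is $o((\E J)^2)$, because the concave function $2\beta(1-\log\beta)-3+\beta\log3$ is positive at $\beta=1$ and at $\beta=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conn}]
It suffices to prove (ii). Indeed, connectivity is monotone in $d$, so (i) and (iii) follow by comparison with the dimensions $\lfloor d_n^\circ+c\rfloor$, passing to subsequences and then letting $c\to\mp\infty$.

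Call $x$ \emph{weak} if $n\max(|x|,|\bar x|)\le\log^2n$. We first show that whp all sample points that are not weak lie in one component. Lemma \ref{le:heavy} provides a set $C$ with $\E\sigma^d(U^\pm(C))\to1$. Apply Lemma \ref{le:step} with $s=n/4$, with $W$ uniform in $Q$, and with $W'$ uniform in the box above $\bar W$. The law of $W'$ is stochastically larger than $\sigma^d$, and $p(W'\mid W)=1/|W|\le\e^{2d}\le s/d$ whp. Thus, whp, the first half of the sample contains a connected set $C'$ with $\vol U^\pm(C')\ge\frac12$.

Suppose that $X_i$ is not weak, say $n|X_i|>\log^2n$. By Harris' inequality, the set of points lying below both $X_i$ and some point of $C'$ has volume at least $|X_i|/2$. Given $C'$ and $X_i$, the other points of the second half all miss this set with probability at most $\exp(-\frac15\log^2n)$. A union bound over $i$ proves the assertion.

We now count the weak points. Let $\nu=\mathsf{Beta}(a,a)$. Since $\tau\beta_0=1-2a$, we have
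\begin{equation}\label{eq:tilt}
n\d x=n^{2a-1}\e^{\tau d}\bigl(n|x|\cdot n|\bar x|\bigr)^{1-a}\nu^d(\mathrm dx),\qquad n^{2a-1}\e^{\tau d}\sim\e^{\tau c}\log n.
\end{equation}
The first-order condition for the maximum defining $\beta_0$ says that $-\int\log y\,\nu(\mathrm dy)=1/\beta_0$. Under $\nu^d$, the vector $(\log(n|x|),\log(n|\bar x|))$ thus has mean $\O(\log\log n)$ and covariance matrix $d\Sigma$. The characteristic function of one summand is $B(a+\mathrm iu,a+\mathrm iv)/B(a,a)$. By Stirling's formula it decays polynomially in $|u|+|v|$, so some power of it is integrable. The local limit theorem \cite[Theorem 19.1]{BR76} now shows that the density of this vector is $\O(1/d)$ everywhere and is asymptotic to $(2\pi d\sqrt{\det\Sigma})^{-1}$ on compact sets. By \eqref{eq:tilt} and dominated convergence,
\begin{equation}\label{eq:iso}
n\int_{x\text{ weak}}\e^{-n|x|-n|\bar x|}\d x\to\frac{\e^{\tau c}}{2\pi\beta_0\sqrt{\det\Sigma}}\Bigl(\int_\R\e^{(1-a)u-\e^u}\d u\Bigr)^2=\Lambda\e^{\tau c}.
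\end{equation}

Call a pair $x,y$ \emph{close} if the points are comparable or $\max(|x\wedge y|,|\bar x\wedge\bar y|)>n^{-1-\delta}$, where $\wedge$ is the coordinatewise minimum. For independent $Y,Y'\sim\nu$ we have $-\E\log(Y\wedge Y')>1/\beta_0$. By Chernoff's bound, if $\delta>0$ is small, two independent points with law $\nu^d$ are close with probability at most $n^{-\delta}$. On weak points, \eqref{eq:tilt} gives $n\d x\le\O(\log^5n)\,\nu^d(\mathrm dx)$. Hence, for each fixed $r$, the expected number of $r$-tuples of distinct weak sample points containing a close pair tends to $0$. In particular, whp no two weak points are adjacent, so each of them is either isolated or connected to $C'$.

If $x_1,\ldots,x_r$ are weak and no two are close, then
\[\vol N(\{x_1,\ldots,x_r\})=\sum_{i=1}^r(|x_i|+|\bar x_i|)+\O(n^{-1-\delta}).\]
The other $n-r$ points miss this set with probability $(1+o(1))\prod_i\e^{-n|x_i|-n|\bar x_i|}$, uniformly. By \eqref{eq:iso}, the $r$th factorial moment of the number of weak isolated points tends to $(\Lambda\e^{\tau c})^r$. This gives the Poisson limit and completes the proof.
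\end{proof}

\end{document}
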